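# Locating Errors in Coded Storage Systems by Interactively Communicating an Asymptotically Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An object of $\mathcal M$ bits is stored with a linear $(n,k)$ MDS array code, and an adversary alters the contents of up to $\lfloor (n-k)/2\rfloor$ nodes. Dikaliotis, Dimakis and Ho showed that a verifier sharing randomness with the nodes can find the altered ones, with probability of failure $1/\mathcal M$, using $O(n(n-k)\log\mathcal M)$ bits. We remove the factor $n-k$ by letting the verifier interact with the nodes. For fixed $n$ and $k$ our scheme exchanges $(1+o(1))\,n\log\mathcal M$ bits, for every such code and every field. This is optimal, including the constant, when each stored row has at least $\log\mathcal M$ bits. For a constant number $R$ of rounds, $n-k$ rows per node, $k\ge n/2$ and large objects, we show that linear hashing costs $\Theta(n(n-k)^{1/R}\log\mathcal M)$ bits on the worst code. If also $n-k\le\frac16\log n$, even nonlinear schemes cannot remove the factor $n-k$ in one round.

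## I. INTRODUCTION

We study how much communication is needed to find the corrupted nodes of a coded storage system. An object of $\mathcal M$ bits is stored on $n$ nodes with a linear $(n,k)$ maximum distance separable (MDS) code over $\mathbb F_q$. To allow inexpensive repair [2], each node holds $\alpha$ rows rather than one, and the same code is applied to each of $N$ columns. This is called an $N$-extended code. Repair builds new nodes from old ones, so corrupted nodes should be found before their errors spread. The distance of the code allows up to $t=\lfloor(n-k)/2\rfloor$ of them to be identified.

Dikaliotis, Dimakis and Ho [1] considered $\alpha=n-k$ and a field of size at least $\mathcal M$. They project every row on a common random vector and let a verifier decode the resulting column. This finds the corrupted nodes with probability of failure $1/\mathcal M$, using $n(n-k)(\log\mathcal M+\log t)$ bits. With only $O(\log\mathcal M)$ common random bits, their cost is $O(n(n-k)\log\mathcal M)$. The factor $n-k$ arises because every row needs its own hash.

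*Our contribution:* We show that the length of a single hash per node is enough. Our verifier keeps a candidate for the set of corrupted nodes and tests it with parity checks that avoid the candidate. A parity check costs each node one symbol, however many rows it stores. The tests are short, so a wrong candidate is usually discarded cheaply. Moreover, the count of passed tests is never reset, so high confidence is paid for only once.

Let $K=\sum_{j\le t}\binom nj$. We say that a scheme *locates errors* if it outputs the exact set of corrupted nodes with probability of failure at most $1/\mathcal M$, whenever there are at most $t$ of them. As in [1], the errors precede the randomness and nodes answer according to what they store. Throughout, $n-k\ge2$, $\mathcal M\ge n$, logarithms are binary, and the constants hidden in the theorems are absolute.

*Theorem 1:* For any $N$-extended $(n,k)$ MDS code over any $\mathbb F_q$ with $\alpha$ rows per node, put
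$$\Delta=\min\{K\log K,\ t(\alpha+t)\log(nq)\}.$$
There is an explicit interactive scheme that locates errors, uses $O(\log\mathcal M+\log q+\Delta)$ bits of common randomness, and always exchanges at most
$$n\Big(\log\mathcal M+O\big(\sqrt{\Delta\log\mathcal M}+\Delta\big)\Big)$$
bits. A variant with at most $5t$ rounds exchanges $O\big(n(\log\mathcal M+t(\alpha+t)\log(nq))\big)$ bits.

The first term of the minimum depends only on $n$ and $k$. For fixed $n,k$ the cost is therefore $(1+o(1))\,n\log\mathcal M$ uniformly over all codes, including those over the large fields of [1]. That term can be exponential in $t$, whereas the second is polynomial in $n$, $\alpha$ and $\log q$. If $\Delta+\log q=O(\log\mathcal M)$, the verifier can also distribute the random bits itself within a total of $O(n\log\mathcal M)$. The leading term cannot be improved for any code.

*Theorem 2:* If $q^N\ge\mathcal M$, every scheme that locates errors exchanges at least $n(\log\mathcal M-3)$ bits, whatever its number of rounds and amount of common randomness.

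The scheme of [1] uses one round and ours uses several. The next two theorems measure what the additional rounds achieve.

*Theorem 3:* For any code as in Theorem 1 and any $R\ge1$, there is an $R$-round linear scheme, with unrestricted common randomness, that locates errors by exchanging
$$O\Big(Rn\big(\alpha^{1/R}\log(R\mathcal M)+(n-k)\alpha^2\log(nq)\big)\Big)\ \text{bits.}$$

*Theorem 4:* Let $q\ge n$, $k\ge t$ and $\alpha\ge t$. There is an explicit $(n,k)$ MDS code over $\mathbb F_q$, with $\alpha$ rows per node, for which the following hold whenever $q^N\ge\mathcal M$.

a) Every $R$-round linear scheme that locates errors exchanges at least
$$(k-t+1)\,\frac{\lfloor t^{1/R}\rfloor}{R}\,\log\frac{\mathcal M}{3t}\ \text{bits.}$$

b) If $q<2n$, every one-round scheme that locates errors, linear or not, exchanges at least
$$\Big(k-t+1-\frac{3n(n-k)}{\log n}\Big)\,t\log\mathcal M-O(tn\log n)\ \text{bits.}$$

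Take $\alpha=n-k$, $k\ge n/2$, $R$ constant, and $\mathcal M$ large in terms of the code. Theorems 3 and 4a then match at $\Theta(n(n-k)^{1/R}\log\mathcal M)$. In particular, the order of the bound in [1] is optimal for one-round linear schemes. By Theorem 4b it is optimal for all one-round schemes when $n-k\le\frac16\log n$. We do not determine the tradeoff for nonlinear schemes with several rounds.

Hashes that commute with the encoding appear earlier as algebraic signatures [3] and homomorphic fingerprints [4]. They already give $O(n\log\mathcal M)$ bits when $\alpha=1$, but for a general array code they take one hash per row. We know of no earlier improvement on the order of the bound in [1] for such codes. Other work corrects errors during repair and reconstruction [5], [6], or audits nodes with cryptographic tags [7].

The closest work in technique is that of Huang, Pettie, Zhang and Zhang [8]. They show that two parties need $\Theta(m^{1/R}\log(1/\delta))$ bits to compare $m$ pairs of strings with error $\delta$ in a constant number $R$ of rounds, and that $O(m+\log(1/\delta))$ bits suffice with more rounds. Our shared failure budget, our geometric reduction of the undetected errors and our round-by-round lower bound have counterparts there. Their results do not apply directly, because here nobody holds a correct copy of a node. Excluding a faulty party after each failed check follows player elimination [9]. Other borrowed tools are credited where they are used.

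## II. MODEL

Write $r=n-k$ and $L=\log\mathcal M$. The object is a matrix $X\in\mathbb F_q^{k\alpha\times N}$, so $\mathcal M=k\alpha N\log q$. The generator matrix $G\in\mathbb F_q^{n\alpha\times k\alpha}$ has $\alpha$ rows for each node, and the rows of any $k$ nodes are independent. The system stores $Y=GX+E$, of which node $i$ holds the block $Y_i\in\mathbb F_q^{\alpha\times N}$. The set $W=\{i:E_i\ne0\}$ has size at most $t$. An unbounded adversary chooses $X$ and $E$ before any random bits are drawn. The verifier knows only the code.

In each *round* the verifier sends a request to every node and receives a reply. We count the bits in both directions, in the worst case. As usual, the bits already sent on a link, together with the common randomness, determine who speaks next on it and when the exchange ends. A scheme is *linear* if each reply lists the values of $\mathbb F_q$-linear functionals of $Y_i$. The verifier chooses these from the randomness and the earlier rounds, and each value costs at least $\log q$ bits.

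For a set $T$ of at most $t$ nodes, let $H_T=(H_{T,1},\dots,H_{T,n})$ be a parity-check matrix of the code punctured at $T$. We pad it with zeros to size $r\alpha\times n\alpha$, with $H_{T,i}=0$ for $i\in T$. The syndrome
$$H_TY=\sum_i H_{T,i}Y_i=H_TE$$
is a sum of terms known to the individual nodes. For a column $e$ supported on a set $U$ of nodes,
$$H_Te=0\ \text{ and }\ |U\cup T|\le r\quad\Longrightarrow\quad e\text{ vanishes outside }T.\tag{1}$$
Indeed, $e$ agrees outside $T$ with a codeword. That codeword is supported on $U\cup T$, so it is zero. In particular, $H_TY=0$ if and only if $W\subseteq T$. We will also use $n+1\le K\le(n+1)^t$.

## III. ADAPTIVE HASHES

### A. Illustrating example

Consider a $(4,2)$ code with two rows per node, for which [1] uses $2L$ bits per node. The candidates for $W$ are $\emptyset,\{1\},\dots,\{4\}$. Testing each of them with $L$ bits of random parity checks could cost $5L$ bits per node.

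Instead, divide the checks into $P$ tests of slightly more than $L/P$ bits. After a pass, go to the next test. After a failure, go to the next candidate. The true candidate never fails, so at most $P+4$ tests are run, at a cost of about $(1+4/P)L$ bits per node. A wrong output requires all $P$ tests to have passed on wrong candidates, which is unlikely even though these candidates may differ.

In general we must also shorten the search through the candidates, handle fields in which one symbol is longer than a whole test, and use few random bits.

### B. General case

*Proof of Theorem 1:* Let $p$ be the characteristic of $\mathbb F_q$.

*Projection.* Put $c=\big\lceil\sqrt{\log_q(2tN\mathcal M)}\,\big\rceil$ and $a=c^2$, and draw $\xi$ uniformly from $\mathbb F_{q^a}$. As in [3], [4], every node replaces each of its rows $(y_0,\dots,y_{N-1})$ by the $a$ coordinates over $\mathbb F_q$ of $\sum_jy_j\xi^j$. Nothing is transmitted.

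This multiplies $Y$ on the right by an $N\times a$ matrix, so it gives an instance of the same problem with $a$ columns and no new corrupted nodes. A nonzero row of $E$ becomes zero with probability at most $N/q^a$. Hence $W$ changes with probability at most $1/(2\mathcal M)$. From now on $Y$ and $W$ refer to the projected data. Since $2tN\mathcal M\le\mathcal M^3$,
$$c\log q\le\log q+\sqrt{3L\log q},\qquad a\log q\le2\log q+6L.\tag{2}$$
Expanding each entry over $\mathbb F_p$, we view syndromes as vectors in $\mathbb F_p^d$, where $d=r\alpha a\log_pq$.

*Tests.* For an integer $P$ to be chosen later, put
$$s=\Big\lceil \frac LP+\log K+5\Big\rceil,\quad b=\Big\lfloor \frac{s}{\log p}\Big\rfloor,\quad w=\frac{2^s}{p^b}\in[1,p),\quad B=\lceil nw\rceil.$$
Test $j\in\{1,\dots,P\}$ uses vectors $h_{j,0},\dots,h_{j,b}\in\mathbb F_p^d$. Their concatenation $h$ has length $D=P(b+1)d$ and is produced by the powering generator of [10]. That is, we take the least $m$ with $p^m\ge D2^{sP}$, draw $x,y\in\mathbb F_{p^m}$ uniformly and independently of $\xi$, and set $h=(\mathrm{Tr}(x^\ell y))_{0\le\ell<D}$, with the trace taken to $\mathbb F_p$.

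To run test $j$ on a candidate $T$, node $i$ computes
$$z_{i,u}=\langle h_{j,u},H_{T,i}Y_i\rangle\in\{0,\dots,p-1\},\qquad 0\le u\le b.$$
It sends $z_{i,1},\dots,z_{i,b}$ and $\lfloor Bz_{i,0}/p\rfloor$. Testing a sum from leading digits in this way follows Viola [11]. The test *passes* if
$$\sum_iz_{i,u}\equiv0\pmod p\ \ (1\le u\le b),\qquad\sum_i\Big\lfloor \frac{Bz_{i,0}}p\Big\rfloor\in\{0,-1,\dots,1-n\}\pmod B.\tag{3}$$
Each floor loses less than one, so the last condition holds whenever $\sum_iz_{i,0}\equiv0\pmod p$. Thus $T=W$ always passes, and a failure gives the verifier an index $u$ with $\langle h_{j,u},H_TY\rangle\ne0$.

There are $p^bB\le2n2^s$ possible replies. Including one bit to announce the outcome, a test costs at most $s+\log n+3$ bits per node.

*The scheme.* Start with $T=\emptyset$ and $j=1$, and repeatedly run test $j$ on $T$. After a pass, increase $j$, or output $T$ if $j=P$. After a failure, keep $j$ and update $T$. We use Rule A for the updates if $\Delta=K\log K$, and Rule B otherwise.

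*Rule A.* Move to the next set in a fixed list of the $K$ candidates, ordered by size.

*Rule B.* The verifier announces $u$. The nonzero value $\langle h_{j,u},H_TY\rangle$ is a sum of contributions from the $a$ columns, which we arrange in $c$ groups of $c$. Three rounds follow.

1. Each node sends its share of each group's contribution. The verifier names a group with nonzero total.
2. Each node sends its share for each column of that group. The verifier names a column with nonzero total.
3. Each node sends its $\alpha$ symbols of that column, and the verifier decodes the column.

This column has a nonzero syndrome under $H_T$, so it has an error at a node outside $T$. The verifier announces one such node, which is added to $T$.

Under either rule, no candidate that precedes $W$ contains $W$, and $W$ is never abandoned once reached. So there are at most $F$ failed tests, where $F=K$ for Rule A and $F=t$ for Rule B. In both cases $F\log K\le\Delta$.

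*Probability of failure.* If the output is not $W$, there are candidates $T_1,\dots,T_P$ with $H_{T_j}Y\ne0$ such that test $j$ passes on $T_j$ for every $j$. Condition on $\xi$. By Lemma 1 below and a union bound over all such sequences, this has probability at most
$$(16K2^{-s})^P\le2^{-L-P}\le\frac1{2\mathcal M}.$$
Together with the projection, the scheme fails with probability at most $1/\mathcal M$.

*Cost.* Take $P=\big\lceil\sqrt{FL/\log K}\,\big\rceil$. The tests cost each node at most
$$(P+F)\big(L/P+O(\log K)\big)=L+O\big(\sqrt{\Delta L}+\Delta\big)$$
bits. Rule A costs nothing more. Rule B costs each node $O(t(s+(c+\alpha)\log q))$ bits in total, which is $O(\sqrt{\Delta L}+\Delta)$ by (2).

The random elements $\xi,x,y$ amount to
$$a\log q+2m\log p\le a\log q+2(\log D+sP+\log p)=O(L+\log q+\Delta)$$
bits. For the variant, use Rule B with $P=t$. There are at most $2t$ tests and $3t$ further rounds, and the same estimates give $O(L+t(\alpha+t)\log(nq))$ bits per node. ∎

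*Lemma 1:* Fix $Y$ and $T_1,\dots,T_P$ with every $H_{T_j}Y\ne0$. The probability that test $j$ passes on $T_j$ for all $j$ is at most $(16\cdot2^{-s})^P$.

*Proof:* A nonzero linear form in $h$ equals $\mathrm{Tr}(f(x)y)$ for a nonzero polynomial $f$ of degree less than $D$. Given $x$, it is uniform unless $f(x)=0$. Every nontrivial character of $h$ therefore has expectation at most $2^{-sP}$ in absolute value.

Put $v_{j,u}=\langle h_{j,u},H_{T_j}Y\rangle$. These are nonzero forms in disjoint parts of $h$, so the same bound holds for the nontrivial characters of $v=(v_{j,u})$.

If test $j$ passes, then (3) gives $v_{j,u}=0$ for $u\ge1$. It also shows that $v_{j,0}$ has an integer representative of absolute value less than $np/B\le p/w$. Let $g=\lceil p/w\rceil\le\min\{p,2p/w\}$, and define
$$\varphi(z)=\frac1g\,\#\{(\ell,\ell')\in\{1,\dots,2g\}^2:\ \ell-\ell'\equiv z\pmod p\}.$$
Then $\varphi(z)\ge1$ for $|z|\le g$, and $\varphi(0)\le4$. The mean of $\varphi$ is $4g/p\le8/w$. Being an autocorrelation, $\varphi$ has nonnegative Fourier coefficients. The same is then true of
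$$\Phi(v)=\prod_{j=1}^P\Big(\varphi(v_{j,0})\prod_{u=1}^b\mathbf 1[v_{j,u}=0]\Big),$$
which is nonnegative and is at least one when all tests pass. Its constant coefficient is at most $(8/(wp^b))^P=(8\cdot2^{-s})^P$, and its coefficients sum to $\Phi(0)\le4^P$. Hence
$$\mathbb E\,\Phi(v)\le(8^P+4^P)2^{-sP}\le(16\cdot2^{-s})^P.\qquad∎$$

### C. Few rounds

With few rounds we measure progress by the rank of the errors that have not yet been found. Once this rank is small, the syndrome can be recovered from a few random linear measurements, by the counting argument used for rank minimization over finite fields [12].

*Proof of Theorem 3:* Put
$$\eta=\log_q(2^{t+1}R\mathcal M),\qquad\rho_j=\alpha^{1-j/R},\qquad w_j=\lceil\eta/\rho_j\rceil,$$
and draw independent uniform matrices $V_j\in\mathbb F_q^{N\times w_j}$. Write $E_U$ for the rows of $E$ at the nodes of $U$. Starting from $T=\emptyset$, we ensure that after round $j$
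$$T\subseteq W,\qquad\operatorname{rank}E_{W\setminus T}<\rho_j.\tag{4}$$
Since $\rho_R=1$, this gives $T=W$ at the end.

In round $j$ the verifier learns $E_iV_j$ for all $i\notin T$, as described below. It adds to $T$ the nodes where this matrix is nonzero, and announces $T$ with its next request. If (4) then fails, some $U\subseteq W$ has $\operatorname{rank}E_U\ge\rho_j$ and $E_UV_j=0$. This has probability at most $2^tq^{-\rho_jw_j}\le2^tq^{-\eta}$.

In round 1, node $i$ sends $Y_iV_1$ and the verifier decodes each column.

In round $j\ge2$, draw a fresh uniform linear map $\Lambda_j:\mathbb F_q^{r\alpha\times w_j}\to\mathbb F_q^{m_j}$, where $m_j=\lceil\rho_{j-1}(r\alpha+w_j)+\eta\rceil$. Node $i$ sends $\Lambda_j(H_{T,i}Y_iV_j)$. The replies sum to the image of $S=H_TEV_j$, whose rank is less than $\rho_{j-1}$ by (4).

Factoring such matrices shows that there are at most $q^{\rho_{j-1}(r\alpha+w_j)}$ of them. So, except with probability $q^{-\eta}$, the matrix $S$ is the only one with this image. By (1), each column of $S$ is the syndrome of a unique error supported on at most $t-|T|$ nodes outside $T$. The verifier thus obtains $E_iV_j$ for all $i\notin T$. If any recovery step is impossible, it stops.

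The probability of failure is at most $R(2^t+1)q^{-\eta}\le1/\mathcal M$. In each round a node sends $O(\alpha^{1/R}\eta+r\alpha^2)$ symbols and receives at most $\lceil\log K\rceil$ bits, which gives the stated cost. ∎

## IV. LOWER BOUNDS

We write $\mathsf H$ for entropy and $\mathsf D$ for relative entropy, and $\omega$ for all the random bits of the scheme. Suppose that $1\le\ell\le L$, and that some event has probability at least $1-1/\mathcal M$ under $\mathsf P$ and at most $2^{1-\ell}$ under $\mathsf Q$. The data processing inequality gives
$$\mathsf D(\mathsf P\|\mathsf Q)\ge(1-1/\mathcal M)(\ell-1)-1\ge\ell-3.\tag{5}$$

### A. Any number of rounds

*Proof of Theorem 2:* Let $C=GX$ with $X$ uniform. Fix a node $i$, and let $\Pi$ be the transcript on its link. Let $\mathsf P$ be the law of $(C,\omega,\Pi)$ when the system stores $C$. Let $\mathsf Q$ be its law when $C_i$ is replaced by an independent uniform block $C_i'$.

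In both cases the output is the same function of $(C,\omega,\Pi)$. It omits $i$ with probability at least $1-1/\mathcal M$ under $\mathsf P$, and at most $1/\mathcal M+q^{-\alpha N}\le2/\mathcal M$ under $\mathsf Q$. By (5), $\mathsf D(\mathsf P\|\mathsf Q)\ge L-3$.

Given $\omega$, the link carries a deterministic protocol between node $i$ and a party holding $C$. The inputs that produce a transcript $\pi$ form a rectangle $A_\pi\times B_\pi$. If $\pi$ is the transcript of $(C_i,C)$, then
$$\mathsf Q(\pi\mid C,\omega)=\frac{|A_\pi|}{q^{\alpha N}}\ge\mathsf P(\pi\mid\omega),$$
because $C_i$ is uniform. Therefore $\mathsf D(\mathsf P\|\mathsf Q)\le\mathsf H(\Pi\mid\omega)\le\mathbb E|\Pi|$, where the last two quantities refer to error-free storage. Summing over $i$ proves the theorem. ∎

### B. A code that requires interaction

Choose $n$ distinct field elements $\lambda_1,\dots,\lambda_{n-t},\mu_0,\dots,\mu_{t-1}$. In each column, row $u\in\{0,\dots,\alpha-1\}$ encodes its own polynomial $f_u$ of degree less than $k$. In that row,

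- *ordinary* node $i\in\{1,\dots,n-t\}$ stores $f_u(\lambda_i)$;
- *special* node $s\in\{0,\dots,t-1\}$ stores $f_u(\mu_{(u-s)\bmod t})$.

Every row is a permuted Reed–Solomon code, so the code is MDS. An error at the point $\mu_0$ may belong to any special node, depending on its row. A hash that mixes the rows loses this information.

Restrict the data so that $f_u=0$ for $u\ge t$ and every $f_u$ vanishes at $\mu_1,\dots,\mu_{t-1}$. Put $\lambda_0=\mu_0$. For $0\le i\le n-t$, let $Y_i\in\mathbb F_q^{t\times N}$ now denote the evaluations of the first $t$ rows at $\lambda_i$. By the Reed–Solomon parity checks, there are constants $\nu_i\ne0$ such that the *admissible* tuples $(Y_i)$ are exactly the solutions of
$$\sum_{i=0}^{n-t}\nu_i\lambda_i^{\,j}Y_i=0,\qquad0\le j<r.\tag{6}$$
Put $k'=k-t+1$ and $Z=Y_0$. Special node $s$ holds the row $Z_s$ and zeros.

We take a uniform admissible tuple, so that $Z$ is uniform, and replace $Z$ by $Z+E$ with $E\in\mathbb F_q^{t\times N}$. The verifier receives $Z+E$ for free, so only the ordinary nodes need to speak.

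For $0\le s\le t$, let $\mathcal E_s$ be the space of matrices supported on rows $0,\dots,s-1$. Let $\mathsf P_s$ be the law of the verifier's *view* when $E$ is uniform in $\mathcal E_s$. The view consists of $\omega$, $Z+E$ and the replies so far. Special node $s$ is correct under $\mathsf P_s$ and has a uniform error row under $\mathsf P_{s+1}$.

*Proof of Theorem 4a:* Suppose the nodes never send more than $B$ symbols in total, and put $d=B/k'$. For a possible view $\tau$, let $U_i$ be the span of the functionals requested from ordinary node $i$. Let $\mathcal N$ be the space of values of $Z$ over the admissible tuples on which all these functionals vanish.

We first show that the codimension $e$ of $\mathcal N$ is at most $d$. We use the dual description of linear repair from [13]. On admissible tuples, a functional of $Z$ that vanishes on $\mathcal N$ is a combination of the requested functionals. By (6) it therefore equals $h(\lambda_0)$, where $h$ is a polynomial of degree less than $r$ with functionals as coefficients, and $h(\lambda_i)\in U_i$ for all $i\ge1$.

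Take $e$ such polynomials with independent values at $\lambda_0$ as the rows of a matrix. Some $e\times e$ minor is nonzero at $\lambda_0$, and its degree is at most $(r-1)e$. At $\lambda_i$ the matrix has rank at most $\dim U_i$, so this minor vanishes there to order at least $e-\dim U_i$. Hence $(n-t)e-B\le(r-1)e$, that is, $e\le d$.

Next, the replies recorded in $\tau$ confine the tuple to an affine space, on which $Z$ is equidistributed over a coset of $\mathcal N$. As a function of $E$, the probability of $\tau$ is therefore constant on one coset of $\mathcal N$ and zero elsewhere. Put $g_\tau(s)=\dim\mathcal E_s-\dim(\mathcal E_s\cap\mathcal N)$, which is nondecreasing in $s$ and lies in $[0,d]$. It follows that
$$\mathsf P_s(\tau)>0,\ s'\ge s\quad\Longrightarrow\quad\mathsf P_{s'}(\tau)=q^{\,g_\tau(s)-g_\tau(s')}\,\mathsf P_s(\tau).\tag{7}$$

Let $m=\lfloor t^{1/R}\rfloor$. We claim that for each $j=0,\dots,R$ there is an $s$ with $0\le s\le t-m^{R-j}$ such that, summing over the views after $j$ rounds,
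$$\sum_\tau\min\{\mathsf P_s(\tau),\mathsf P_{s+m^{R-j}}(\tau)\}\ge(mq^{d/m})^{-j}.\tag{8}$$
For $j=0$ the view is independent of $E$, and the sum is one.

Suppose that $s$ works for $j-1$, with sum $\theta$, and put $\ell=m^{R-j}$. Let $\mathcal A$ be the set of views after $j-1$ rounds with $\mathsf P_s(\tau)>0$. By (7), $\mathsf P_{s+m\ell}(\mathcal A)=\theta$.

A view in $\mathcal A$ determines the requests of round $j$, so all its extensions have the same function $g$. For some $s'\in\{s,s+\ell,\dots,s+(m-1)\ell\}$ this function satisfies $g(s'+\ell)-g(s')\le d/m$. One value of $s'$ serves a subset $\mathcal A'\subseteq\mathcal A$ with $\mathsf P_{s+m\ell}(\mathcal A')\ge\theta/m$, and then $\mathsf P_{s'}(\mathcal A')\ge\theta/m$ by (7). Again by (7), on every extension of a view in $\mathcal A'$ we have $\min\{\mathsf P_{s'},\mathsf P_{s'+\ell}\}\ge q^{-d/m}\mathsf P_{s'}$. Summing proves (8) for $j$ and $s'$.

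For $j=R$, split the views according to whether the output contains special node $s$. The left side of (8) is then at most $2/\mathcal M+q^{-N}\le3/\mathcal M$. Since $m^R\le t$, we obtain $d\log q\ge(m/R)\log(\mathcal M/(3t))$. The cost is at least $B\log q=k'd\log q$. ∎

*Proof of Theorem 4b:* We may assume $\mathcal M\ge q$, since otherwise the bound is trivial. Restrict both the data and the errors further to the first $N'=\lfloor\log_q\mathcal M\rfloor$ columns. Put $\ell=N'\log q$, so that $L-\log(2n)\le\ell\le L$. Let $\Pi_i$ be the reply of ordinary node $i$, let $b_i$ be its expected length, and let $\Pi$ collect these replies.

The output omits special node $s$ with probability at least $1-1/\mathcal M$ under $\mathsf P_s$, and at most $1/\mathcal M+2^{-\ell}\le2^{1-\ell}$ under $\mathsf P_{s+1}$. By (5),
$$\ell-\mathsf H(Z_s\mid Z_{s+1},\dots,Z_{t-1},\Pi,\omega)=\mathsf D(\mathsf P_s\|\mathsf P_{s+1})\ge\ell-3.$$
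The chain rule gives $\mathsf H(Z\mid\Pi,\omega)\le3t$.

Let $I=\{r,\dots,n-t\}$, a set of size $k'$. By (6), the blocks $(Y_i)_{i\in I}$ are independent and uniform. Put $\mathcal C=(\omega,(\Pi_i)_{i\in I})$ and
$$\sigma=\Big(\sum_{i\in I}\nu_i\lambda_i^{\,j}Y_i\Big)_{0\le j<r},\qquad\psi(x)=\Big(\sum_{i\in I}\nu_i\lambda_i^{\,j}(\lambda_i-x)Y_i\Big)_{0\le j<r-1}.$$
The vector $\psi(x)$ has $(r-1)tN'$ entries. It is affine in $x$ and is a function of $\sigma$.

By (6) and the invertibility of Vandermonde matrices, $\psi(\lambda_0)$ determines $Y_1,\dots,Y_{r-1}$. Together with $\mathcal C$ it therefore determines $\Pi$, and together with $Z$ it determines $\sigma$. Thus
$$\mathsf H(\sigma\mid\psi(\lambda_0),\mathcal C)\le\mathsf H(Z\mid\Pi,\omega)\le3t.$$
For $i\in I$, on the other hand, $\psi(\lambda_i)$ does not involve $Y_i$. So
$$\mathsf H(\sigma\mid\psi(\lambda_i),\mathcal C)\ge\mathsf H\big(\sigma\mid(Y_{i'})_{i'\in I\setminus\{i\}},\mathcal C\big)=\mathsf H(Y_i\mid\Pi_i,\omega)\ge t\ell-b_i.$$
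Subtracting and using the chain rule,
$$\mathsf H(\psi(\lambda_0)\mid\mathcal C)-\mathsf H(\psi(\lambda_i)\mid\mathcal C)\ge t(\ell-3)-b_i.$$
Sum over $i\in I$ and apply Lemma 2 below for each value of $\mathcal C$. This gives
$$\sum_{i\in I}b_i\ge k't(\ell-3)-(r-1)tN'(q+k')\ge\Big(k'-\frac{3nr}{\log n}\Big)t\ell-3tn.$$
If the bracket is negative, the theorem is trivial. Otherwise replacing $\ell$ by $L$ changes the right side by $O(tn\log n)$. ∎

The remaining lemma is a variant of the finite field entropic Kakeya inequality of Green and Ruzsa [14]. Its proof follows their reduction to sets and the method of multiplicities of Dvir, Kopparty, Saraf and Sudan [15].

*Lemma 2:* Let $A,B$ be jointly distributed random vectors in $\mathbb F_q^D$, let $S\subset\mathbb F_q$, and let $x_0\in\mathbb F_q\setminus S$. With $h(x)=\mathsf H(B+xA)$,
$$\sum_{x\in S}\big(h(x_0)-h(x)\big)\le D(q+|S|).$$

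*Proof:* Let $S'\subseteq S$ have size $j\ge1$. Call $\mathcal K\subseteq\mathbb F_q^{D'}$ *full* if for every $z\in\mathbb F_q^{D'}$ there is an affine map $\phi_z:\mathbb F_q\to\mathbb F_q^{D'}$ with $\phi_z(x_0)=z$ and $\phi_z(S')\subseteq\mathcal K$. We first show that a full set satisfies
$$|\mathcal K|\ge\Big(\frac q{1+q/j}\Big)^{D'}.\tag{9}$$
We use three facts from [15]. A Hasse derivative of order $i$ lowers multiplicities by at most $i$. Composition with a polynomial map does not lower them. The multiplicities of a nonzero polynomial $Q$ over $\mathbb F_q^{D'}$ sum to at most $q^{D'-1}\deg Q$.

For an integer $u\ge1$ put $e=u+\lceil uq/j\rceil$, and suppose that
$$|\mathcal K|\binom{e-1+D'}{D'}<\binom{uq-1+D'}{D'}.$$
By linear algebra, some nonzero $Q$ of degree less than $uq$ has multiplicity at least $e$ on $\mathcal K$. Each derivative of $Q$ of order less than $u$, composed with $\phi_z$, has $j$ zeros of multiplicity greater than $uq/j$, so it vanishes identically. Hence $Q$ has multiplicity at least $u$ at every $z$, contradicting the third fact. The supposed inequality thus fails for every $u$, and letting $u\to\infty$ gives (9).

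Now concatenate $w$ independent copies of $(A,B)$ into $(\bar A,\bar B)$, and put $D'=Dw$ and $h^*=\max_{x\in S'}h(x)$. As $w\to\infty$, with probability tending to one, $\bar B+x\bar A$ is typical for all $x\in S'\cup\{x_0\}$. On this event its values for $x\in S'$ lie in a set $\mathcal K_0$ of size at most $2^{w(h^*+o(1))}$. Its values at $x_0$ form a set $\Omega$ of size at least $2^{w(h(x_0)-o(1))}$.

With positive probability, $\lceil(1+D'\ln q)\,q^{D'}/|\Omega|\rceil$ random translates of $\Omega$ cover $\mathbb F_q^{D'}$. The union of the same translates of $\mathcal K_0$ is then full. Applying (9) and letting $w\to\infty$ gives
$$h(x_0)-h^*\le D\log(1+q/j).$$
Finally, order $S$ by increasing $h$, apply this to its first $j$ elements, and sum over $j$. The total is at most $D\log\binom{q+|S|}{|S|}\le D(q+|S|)$. ∎
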